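# An Optimal Sampling Method for Generating Opacity Maps of Large Data

Claude

*Autonomous unpublished manuscript*

**Abstract—** A colormap can be equalized from a small random sample. Volume rendering is harder, because making one range of values more opaque hides whatever lies behind it. We show that, in the emission–absorption model, one small sample still suffices. Suppose each of $k$ bins of values receives one opacity in $[0,M]$, where $M\ge1$, and let $\lambda^*$ be the largest total visibility that the bins can share equally. Given a lower bound $\lambda\le\lambda^*$, our algorithm uses $s=O(k\ln(k/\delta)/(\lambda\varepsilon^2))$ random rays and $O(sM)$ voxel probes. With probability $1-\delta$, it gives every bin visibility $(1\pm\varepsilon)\lambda^*/k$. Neither bound depends on the size or arrangement of the data. Both are optimal up to constant factors for large even $k$ and small $\varepsilon,\delta,\lambda$. For bins that divide the volume equally, $\lambda^*\ge1/e$, and this constant is sharp. The algorithm computes a stable matching between rays and bins, and the analysis rests on an exact, distribution-free law for that matching.

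## 1 Introduction

> Everything we see hides another thing.
> — René Magritte

A default rendering should give every part of the data a chance to be noticed. Thompson, Bennett, Seshadhri and Pinar [16] showed how to do this for color. Once prominent values are set aside, $O(k\ln k)$ random samples divide the remaining values into $k$ intervals of nearly equal mass, however large the dataset is.

The simulations that motivate their work are three-dimensional, and in a volume rendering equal mass does not mean equal presence on screen. A range of values contributes to the image through its *visibility*, which depends on its own opacity and on everything in front of it. The analogue of histogram equalization is thus a system of $k$ coupled nonlinear equations, determined by the spatial arrangement of the whole dataset. Existing methods attack such problems by iterative optimization, recomputing the visibilities as the opacities change.

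We show that occlusion costs nothing in the number of sampled rays. Our results concern the emission–absorption model with one opacity per bin.

- We give an algorithm that approximates the brightest opacity map with any prescribed positive visibility shares. It runs in time linear in its sample, whose size does not depend on the size of the data (Theorem 5.4).
- We determine its error exactly. At each stage, the true visibilities are scaled independent Gamma variables, after a correction that vanishes unless the opacity cap is reached (Theorem 5.5). This is really a theorem about stable matchings in Poisson markets with strict priorities.
- For equal shares, large even $k$ and small $\varepsilon,\delta,\lambda$, we prove matching lower bounds on both rays and probes, even for adaptive algorithms (Theorem 6.1).
- We show that bins dividing the volume equally can always share a total visibility of $1/e$, and in general no more (Theorem 6.2).
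- When the whole dataset can be read, we give a deterministic algorithm whose dependence on the accuracy is polynomial in $\ln(1/\varepsilon)$ (Theorem 6.3).

Sections 2 and 3 cover earlier work and the model. Section 4 gives the algorithm and Section 5 analyzes it. Section 6 proves the remaining results, and Section 7 concludes.

## 2 Related Work

Transfer function design is a long-standing problem in visualization [14]. Bordoloi and Shen [4] use visibility to choose viewpoints. Correa and Ma [6] introduced visibility histograms and used them to optimize opacities. Closest to our problem are Ruiz et al. [15] and Wang et al. [18], who iteratively fit visibilities to a target distribution. We know of no earlier guarantee of global optimality for this problem, and no bound on how much data must be read.

Our algorithm is the deferred acceptance procedure of Gale and Shapley [7], with bins as colleges and rays as students. Opacities play the role of the admission cutoffs of Azevedo and Leshno [2], who study the large-market limit with a fixed set of colleges. Arnosti [1] models the fluctuations of cutoffs by Poisson counts. For the related problem of learning market prices, Hsu et al. [8] use uniform convergence and need a supply of $\tilde O(k/\varepsilon^2)$ for each of $k$ goods. Our analysis needs only logarithmically many rays per bin.

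Exact laws for the masses of sample-defined cells go back to Wilks [19]. For cells defined by a minimum-cost matching, Ndiaye [12] finds the mean masses and Xu [21] proves a Dirichlet law. Like Xu, we identify a law by adding points to the sample. Those results do not apply here, because occlusion is one-sided and our matching is not defined by minimizing a cost. We use instead a local test related to the rotations of Irving and Leather [9]. Our uniqueness argument follows the substitutes argument of [3], and our representation of absorption is that of delta tracking [20].

## 3 Background

The data values are grouped into *bins* $1,\dots,k$. These may be the intervals and prominent values of [16], or any other labels. Bin $0$ denotes empty space.

A *ray* is a step function $r:[0,1]\to\{0,\dots,k\}$ that gives the bin at each depth. Its pieces are called *cells*. A dataset and a camera define a distribution $\mathscr D$ on rays, which may also mix several views or time steps. An algorithm can draw a ray from $\mathscr D$ and *probe* it to learn $r(t)$. The *volume* of bin $i$ is $p_i=\Pr[r(t)=i]$ for uniform $t$. We assume only that $p_i>0$ for all $i\ge1$.

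An *opacity map* is a vector $\sigma\in[0,M]^k$ of extinction coefficients, where $M\ge1$. We set $\sigma_0=0$. In the emission–absorption model [11], the *visibility* of bin $i$ is

$$V_i(\sigma)=\mathbf E_{r}\int_0^1\mathbf 1[r(t)=i]\,\sigma_i\,e^{-\tau(t)}\,dt,\qquad \tau(t)=\int_0^t\sigma_{r(t')}\,dt'. \tag{1}$$

This is the average weight of the bin's color in a pixel. Vector inequalities are coordinatewise, and a subscript set denotes a sum, as in $V_S=\sum_{i\in S}V_i$.

The user supplies *shares* $q_i>0$ that sum to one, with default $q_i=1/k$. A nearly transparent rendering has almost no occlusion and can match any shares, but it shows almost nothing. We therefore seek the largest *brightness*

$$\lambda^*=\max_{\sigma\in[0,M]^k}\ \min_i V_i(\sigma)/q_i .$$

Taking $\sigma=(1,\dots,1)$, and using $\sum_iV_i\le1$, gives

$$\min_i\frac{p_i}{e\,q_i}\le\lambda^*\le1. \tag{2}$$

It helps to make absorption discrete. Draw a ray $r$ and a unit-rate Poisson process of points $(t,u)$ in $[0,1]\times[0,M]$. Each point with $r(t)\neq0$ gives a *mark* $(r(t),u)$ with *threshold* $u$. A *photon* is the list of these marks in order of depth.

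The mark $(i,u)$ is *active* under $\sigma$ if $u\le\sigma_i$. The photon *stops* at its first active mark, if it has one. Active marks occur at rate $\sigma_{r(t)}$, so $V_i(\sigma)$ is exactly the probability that a photon stops in bin $i$.

## 4 Mapping Scalar Values to Opacity

The algorithm gives each bin a quota of photons. A bin that is short of its quota becomes slightly more opaque, possibly taking a photon from a bin behind it. The quotas grow until they can no longer be met.

`find-opacities`$(s,\varepsilon)$
Inputs: sample size $s$, accuracy $\varepsilon$
Output: an opacity map

1. Draw $n\sim\mathrm{Poisson}(s)$, and draw $n$ independent rays from $\mathscr D$.
2. Generate the points $u$ of a rate-$n$ Poisson process on $[0,M]$ in increasing order. For each, probe one of the $n$ rays, chosen uniformly, at a uniform depth. If the probe finds bin $i\ne0$, append this mark to the queue of bin $i$.
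3. Set $\sigma=\sigma^{\rm out}=0$. Let $N_i$ denote the number of sampled photons that stop in bin $i$ under the current $\sigma$.
4. For stage $j=0,1,2,\dots$, set the quotas $b_i=\lceil e^{j\varepsilon/4}q_i\rceil$ and do the following.
   - (a) While some bin $i$ has $N_i<b_i$, remove the next mark from its queue and raise $\sigma_i$ to that mark's threshold. If there is no such mark, output $\sigma^{\rm out}$ and halt.
   - (b) Set $\sigma^{\rm out}=\sigma$.

Steps 1 and 2 produce $n$ independent photons. Step 4(a) is deferred acceptance: bins propose in order of threshold, and each photon keeps its frontmost offer.

**Implementation details:** Store the current stopping mark of each photon and a list of the bins below quota. Each mark then takes constant time, and each stage takes an additional $O(k)$.

If rays have at most $L$ cells and $M$ is much larger than $L$, it is cheaper to read the sampled rays in full. Keep only the smallest threshold in each cell, which is exponential with rate equal to the cell's length, and discard it if it exceeds $M$. This changes no photon's stopping bin, so by Claim 5.7 it does not change the output. The time is then $O(sL\ln(sL))$, independent of $M$.

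## 5 Stable Matchings and the Right Opacities

One might try to show that the sample predicts $V(\sigma)$ for all $\sigma$ at once. That would require order $k^2$ rays. For each $j\ge2$, let a fraction $1/k^2$ of the rays consist of bin $j$ followed by bin $1$, and let bin $1$ occur nowhere else. A sample of $o(k^2)$ rays misses most of these types. Make bin $1$ and the front bins of the observed types opaque, and make the rest transparent. Then the sample reports $V_1\approx0$, although $V_1\approx1/k$.

We therefore analyze the particular $\sigma$ that the algorithm selects. We write $\Gamma(b)$ for the Gamma distribution with shape $b$ and scale $1$, and we use three standard facts.

**Theorem 5.1.**

- *(Gamma tails) If $G\sim\Gamma(b)$ and $0<x<1$, then $\Pr[|G-b|>xb]\le2e^{-x^2b/4}$.*
- *(Chernoff) If $Z$ is Poisson or binomial with mean at most $m$, then $\Pr[Z>2m]\le e^{-m/3}$.*
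- *(Mecke's equation [10, Ch. 4]) If $X$ is a Poisson process with $\sigma$-finite intensity $\mu$, and $F\ge0$ is measurable, then $\mathbf E\sum_{x\in X}F(x,X-x)=\int\mathbf E\,F(x,X)\,\mu(dx)$.*

### 5.1 Identifying the optimum

**Theorem 5.2.** *The map $V$ is injective on $[0,M]^k$. If $0\le v\le V(\sigma')$ for some opacity map $\sigma'$, then $v=V(\sigma)$ for some opacity map $\sigma$. In particular, exactly one opacity map $\sigma^*$ satisfies $V(\sigma^*)=\lambda^*q$.*

*Proof.* We use Claim 5.3, given below. Let $\sigma\ne\sigma'$. By symmetry, assume that $S=\{i:\sigma_i>\sigma'_i\}$ is nonempty. Every photon that stops in $S$ under $\sigma'$ does so under $\sigma$. With positive probability, a photon has just one mark $(i,u)$, with $i\in S$ and $\sigma_i'<u\le\sigma_i$. Hence $V_S(\sigma)>V_S(\sigma')$.

For existence, minimize $\sum_i\sigma_i$ over the nonempty compact set of opacity maps with $V(\sigma)\ge v$. If $V_i(\sigma)>v_i$, then $\sigma_i>0$. Lowering $\sigma_i$ slightly keeps $V_i\ge v_i$, and by Claim 5.3 it decreases no other $V_j$. This contradicts minimality. □

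**Claim 5.3.** *Suppose $\sigma_i\ge\sigma_i'$ for $i\in S$ and $\sigma_i\le\sigma_i'$ for $i\notin S$. A photon that stops in a bin of $S$ under $\sigma'$ also stops in a bin of $S$ under $\sigma$.*

*Proof.* The mark at which it stopped remains active, and all earlier marks outside $S$ remain inactive. □

### 5.2 Finding the right opacities

**Theorem 5.4.** *Let $\varepsilon,\delta\in(0,1)$, let $q_{\min}=\min_iq_i$, and suppose*

$$s\ge\frac{512\ln(10k/\delta)}{\varepsilon^2\lambda^*q_{\min}}.$$

*With probability at least $1-\delta$, `find-opacities` uses at most $2s$ rays, $4sM$ probes and $O(sM)$ time, and its output satisfies $V_i(\sigma^{\rm out})\in(1\pm\varepsilon)\lambda^*q_i$ for every $i$.*

For example, take equal shares and $p_i\ge19/(20k)$, as for the intervals of [16]. Then (2) gives $\lambda^*>1/3$, so $O(k\ln(k/\delta)/\varepsilon^2)$ rays suffice for every $M$.

For the analysis we add *dummy photons*, so that every quota can be met. For each bin $i$, take an independent unit-rate Poisson process on $(M,\infty)$. Turn each of its points $u$ into a photon with the single mark $(i,u)$.

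The real and dummy photons together form a Poisson process $X$, whose intensity we call $\mu$. We now allow $\sigma\in[0,\infty)^k$. Let $N_i(\sigma)$ count the photons of $X$ that stop in bin $i$. For fixed $\sigma$, its mean is

$$D_i(\sigma)=\mu\{x:\ x\text{ stops in bin }i\text{ under }\sigma\}=sV_i(\min(\sigma,M))+\max(\sigma_i-M,0).$$

Thus $D=sV$ on $[0,M]^k$.

Claim 5.7 shows that for each vector $b$ of positive integers there is a least $\sigma$ with $N(\sigma)\ge b$. We call it $\sigma(X,b)$. The claim also shows that Step 4(a), with the dummy marks appended to the queues, computes this vector. The actual algorithm halts when it would first need a dummy mark. So a stage with quotas $b$ is completed exactly when $\sigma(X,b)\in[0,M]^k$, and it then records $\sigma(X,b)$.

*Proof of Theorem 5.4.* Put $\eta=\varepsilon/4$, $\beta_j=e^{j\eta}$ and $B=s\lambda^*$. Let $\sigma^j=\sigma(X,\lceil\beta_jq\rceil)$, and choose $J$ with $\beta_J\le B<\beta_{J+1}$.

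Consider the four stages $J-1\le j\le J+2$. In each of them, $\beta_jq_i\ge Bq_{\min}/2\ge4/\eta$. Rounding therefore increases a quota by a factor of at most $1+\eta/4$. By Theorem 5.5 below, $D_i(\sigma^j)\sim\Gamma(\lceil\beta_jq_i\rceil)$. Apply the Gamma tail bound with $x=\eta/2$. Except with probability $8k\exp(-\eta^2Bq_{\min}/32)\le0.8\,\delta$, all four stages satisfy

$$\beta_{j-1}q_i<D_i(\sigma^j)<\beta_{j+1}q_i\quad\text{for all }i. \tag{3}$$

Assume (3). Then stage $J-1$ is completed. Indeed, $D_i(\sigma^{J-1})<Bq_i=D_i(\sigma^*)$ for all $i$. If $S=\{i:\sigma_i^{J-1}>\sigma_i^*\}$ were nonempty, Claim 5.3 would give $D_S(\sigma^{J-1})\ge D_S(\sigma^*)$, a contradiction. So $\sigma^{J-1}\le\sigma^*$.

Stage $J+2$ is not completed. Otherwise $\sigma^{J+2}$ would be an opacity map with $sV_i(\sigma^{J+2})>\beta_{J+1}q_i>s\lambda^*q_i$ for all $i$, contradicting the definition of $\lambda^*$.

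The output therefore comes from stage $J-1$, $J$ or $J+1$. By (3), each ratio $V_i(\sigma^{\rm out})/(\lambda^*q_i)$ lies in $(e^{-3\eta},e^{2\eta})$, which is contained in $(1-\varepsilon,1+\varepsilon)$.

By the Chernoff bound, the limits on rays and probes fail with probability at most $2e^{-s/3}\le0.2\,\delta$. There are $O(\ln(s)/\varepsilon)$ stages, so the time is $O(sM+k\ln(s)/\varepsilon)$. This is $O(sM)$, because $s\ge512k\ln(10k)/\varepsilon^2$. □

### 5.3 Finding the exact law

**Theorem 5.5.** *For every vector $b$ of positive integers, the variables $D_1(\sigma(X,b)),\dots,D_k(\sigma(X,b))$ are independent, and $D_i(\sigma(X,b))\sim\Gamma(b_i)$.*

The proof uses nothing about optics. The real photons may follow any distribution on finite lists of marks, with $V_i$ defined as the probability of stopping in bin $i$. We need only that thresholds lie in $(0,M]$ and are almost surely distinct within each bin.

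The theorem therefore describes the college-optimal cutoffs of any such Poisson market, with arbitrary dependence between preferences and priorities. It also contains quantile sampling as a special case. If a continuously distributed value $u$ is given the list $(1,u),\dots,(k,u)$, the cutoffs are order statistics, as in `find-intervals` [16].

*Proof.* Fix a bin $i$ and a measurable $g\ge0$. Apply Mecke's equation to

$$F(x,Y)=\mathbf 1[x\text{ stops in bin }i\text{ under }\sigma(Y,b)]\;g(\sigma(Y,b)).$$

The right side is $\mathbf E[D_i(\sigma(X,b))\,g(\sigma(X,b))]$.

By Lemma 5.6 below, exactly $b_i$ photons $x\in X$ satisfy the indicator in $F(x,X-x)$. Each of them has $\sigma(X-x,b)=\sigma(X,b+e_i)$, where $e_i$ is the $i$th unit vector. Hence

$$\mathbf E\big[D_i(\sigma(X,b))\,g(\sigma(X,b))\big]=b_i\,\mathbf E\,g(\sigma(X,b+e_i)).$$

Take $g$ to be a monomial in $D_1,\dots,D_k$ and induct on the degree. For all nonnegative integers $m_1,\dots,m_k$, we obtain

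$$\mathbf E\prod_iD_i(\sigma(X,b))^{m_i}=\prod_i b_i(b_i+1)\cdots(b_i+m_i-1).$$

These are the moments of independent $\Gamma(b_i)$ variables. That law has a finite moment generating function near zero, so its moments determine it. □

The remaining statements are deterministic. They hold for any collection of photons in which each bin has distinct positive thresholds, finitely many in any bounded interval, and infinitely many dummy photons. Almost surely $X$ is such a collection, and so is every $X-x$.

**Lemma 5.6.** *Exactly $b_i$ photons $x\in X$ stop in bin $i$ under $\sigma(X-x,b)$. For each of them, $\sigma(X-x,b)=\sigma(X,b+e_i)$.*

*Proof.* We use the pivots and the tightness test of Claim 5.8. Whether $\sigma$ is tight depends only on the photons that contain one of the marks $(j,\sigma_j)$. Suppose $x$ contains none of these marks and stops in bin $i$ under $\sigma$. Then removing $x$ lowers $N(\sigma)$ by $e_i$ and does not affect tightness. So

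$$\sigma=\sigma(X-x,b)\iff\sigma=\sigma(X,b+e_i). \tag{4}$$

Let $\sigma^+=\sigma(X,b+e_i)$. Exactly $b_i+1$ photons stop in bin $i$ under $\sigma^+$, and exactly one of them is a pivot. For each of the other $b_i$, (4) gives $\sigma(X-x,b)=\sigma^+$.

Conversely, suppose $x$ stops in bin $i$ under $\sigma=\sigma(X-x,b)$. The marks $(j,\sigma_j)$ belong to the pivots in $X-x$, so $x$ contains none of them. By (4), $\sigma=\sigma^+$, and $x$ is one of the $b_i$ photons above. □

**Claim 5.7.** *There is a least $\sigma$ with $N(\sigma)\ge b$, and it satisfies $N(\sigma)=b$. Step 4(a), with dummy marks included, finds it when started from $0$ or from $\sigma(X,b')$ with $b'\le b$.*

*Proof.* The loop maintains two invariants: $N(\sigma)\le b$, and $\sigma\le\sigma'$ for every $\sigma'$ with $N(\sigma')\ge b$. Both hold at the start.

A step activates one mark of a bin $i$ with $N_i<b_i$. This raises $N_i$ by at most one and raises no other count, which preserves the first invariant.

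Suppose $\sigma'_i$ were smaller than this mark's threshold. Before the step, bin $i$ would have the same active marks under $\sigma$ and $\sigma'$, and every other mark active under $\sigma$ would be active under $\sigma'$. Then $N_i(\sigma')\le N_i(\sigma)<b_i$, a contradiction. This preserves the second invariant.

At most $b_i$ dummy marks of bin $i$ are ever active, so the loop terminates. It ends with $N(\sigma)=b$. □

For $\sigma>0$ and a nonempty set $S$ of bins, obtain $\sigma^{-S}$ by lowering the coordinates in $S$ so slightly that only the marks $(i,\sigma_i)$, $i\in S$, can become inactive. Call $\sigma$ *tight* if $N_S(\sigma^{-S})<N_S(\sigma)$ for every nonempty $S$.

**Claim 5.8.** *(i) Let $\sigma=\sigma(X,b)$. For each $i$, some photon $x_i$ stops at the mark $(i,\sigma_i)$. We call $x_i$ the pivot of bin $i$. The pivots are distinct.*

*(ii) A vector $\sigma$ equals $\sigma(X,b)$ if and only if $N(\sigma)=b$ and $\sigma$ is tight.*

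*Proof.* (i) We have $\sigma_i>0$, since $b_i\ge1$. Lowering $\sigma_i$ slightly decreases no other count, so by minimality it decreases $N_i$. Some photon therefore stops at $(i,\sigma_i)$. The pivots stop in different bins, so they are distinct.

(ii) Suppose $N(\sigma)=b$ and $\sigma$ is tight. Let $\sigma'=\sigma(X,b)$, so that $\sigma'\le\sigma$, and let $S=\{i:\sigma_i'<\sigma_i\}$. If $S$ were nonempty, we could choose $\sigma^{-S}\ge\sigma'$, with equality outside $S$. Claim 5.3 would then give $N_S(\sigma')\le N_S(\sigma^{-S})<b_S$, which is impossible. So $\sigma=\sigma'$.

Now suppose $\sigma=\sigma(X,b)$ and tightness fails for some $S$. In passing to $\sigma^{-S}$, only the pivots $x_i$ with $i\in S$ move. Since $N_S$ does not decrease, each of them stops in some bin $\pi(i)\in S$. The map $\pi:S\to S$ has a cycle $C$.

The photon $x_i$ contains the mark $(j,\sigma_j)$ only for $j=i$. Hence, under $\sigma^{-C}$, each $x_i$ with $i\in C$ again moves to bin $\pi(i)$, and no other photon moves. So $N(\sigma^{-C})=b$, contradicting the minimality of $\sigma$. □

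## 6 Further Results

### 6.1 The sample size is optimal

The lower bound holds even if an algorithm need only make every bin visible enough, with no upper limit on any visibility.

**Theorem 6.1.** *Let $k\ge1000$ be even, and let $M\ge1$, $\varepsilon\le1/80$, $\delta\le1/10$ and $\lambda\le1/4$. Take equal shares. Consider an algorithm that chooses its rays and probes adaptively. Suppose that on every dataset with $\lambda^*\ge\lambda$, with probability at least $1-\delta$, it outputs an opacity map with $\min_iV_i\ge(1-\varepsilon)\lambda^*/k$. Then in the worst case it examines $\Omega(k\ln(k/\delta)/(\lambda\varepsilon^2))$ rays and makes $\Omega(Mk\ln(k/\delta)/(\lambda\varepsilon^2))$ probes.*

*Proof.* Put $\rho=2\lambda$ and $\gamma=40\varepsilon$, both at most $1/2$. Group the bins into $k/2$ pairs, and draw independent uniform signs $z_j$, one for each pair.

The dataset consists of many equally likely rays, generated independently. Each ray has $\lfloor M\rfloor$ slots of length $1/M$. With probability $1-\rho$, the ray is empty. Otherwise, one uniformly chosen slot holds a uniformly chosen pair $j$, with one bin in each half of the slot. The first bin of the pair is in front with probability $(1+z_j\gamma)/2$. Call the pair and its order the ray's *label*.

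Take enough rays that, except with probability $\delta$, all label frequencies are within a factor $1\pm\varepsilon/2$ of their expectations. The same then holds for every $V_i(\sigma)$.

We first show that a successful output reveals $z$. Fix a pair with $z_j=1$; the other case is symmetric. Let $a$ and $a'$ be the absorption probabilities of a half-slot of its first and second bin. They range over $[0,\alpha]$, where $\alpha=1-e^{-1/2}$. With $w=2\rho/k$, the expected visibilities of the two bins are

$$wa\Big(1-\frac{1-\gamma}2a'\Big)\qquad\text{and}\qquad wa'\Big(1-\frac{1+\gamma}2a\Big).$$

At $a'=\alpha$ and $a=\alpha/(1+\gamma\alpha)$, they have a common value $v$, with $1.1\lambda/k\le v\le w\alpha$. So $\lambda^*\ge(1-\varepsilon/2)kv\ge\lambda$.

If instead $a\ge a'$, the second expression is at most

$$w\alpha\Big(1-\frac{1+\gamma}2\alpha\Big)\le v-\frac{w\gamma\alpha^3}2\le(1-3\varepsilon)v .$$

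Since $(1+\varepsilon/2)(1-3\varepsilon)<(1-\varepsilon)(1-\varepsilon/2)$, a successful output has $a<a'$. It therefore determines every sign.

Next we show that $h=\lfloor k\ln(k/\delta)/(24\gamma^2)\rfloor$ independent labels are too few to find $z$. Condition on the number of labels from each pair. At least $k/4$ pairs have at most $4h/k$ labels.

One label has Kullback–Leibler divergence at most $3\gamma^2$ between the two signs. Any test between two equally likely hypotheses of divergence $K$ errs with probability at least $e^{-K}/4$ [17, Ch. 2]. So each of these pairs has error probability at least $\frac14\sqrt{\delta/k}$. The pairs are conditionally independent. Hence any estimate of $z$ fails with probability at least

$$1-\exp(-\sqrt{k\delta}/16)>3\delta .$$

Finally, say that the algorithm *discovers* a ray when it first probes its occupied slot, and reveal the label at that moment. A newly examined ray is occupied with probability $\rho$. Given any history, a probe makes a discovery with probability at most $(\rho/\lfloor M\rfloor)/(1-\rho)\le4\rho/M$.

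Suppose the algorithm examines at most $h/(2\rho)$ rays, or makes at most $hM/(8\rho)$ probes. Then the number of discoveries is dominated by a binomial of mean at most $h/2$. It exceeds $h$ with probability at most $e^{-h/6}\le\delta$. The positions of the occupied slots are independent of $z$ and of the labels. We can therefore simulate the algorithm from $h$ independent labels and find $z$ with probability at least $1-3\delta$. This is a contradiction. □

### 6.2 The brightness of equal-volume bins

**Theorem 6.2.** *If $p_i=q_i=1/k$ for all $i$, then $\lambda^*\ge1/e$. For every $\lambda>1/e$, there is such a dataset, for some $k$, with $\lambda^*<\lambda$ for all $M$.*

*Proof.* The first statement is (2). For the second, choose a small rational $\theta>0$ with $c=(1-\theta)(\lambda-\theta)>1/e$.

Divide the rays into groups $0,\dots,T-1$, with probabilities $A_n$ proportional to $\theta^{2n}$. Divide the bins into classes $0,\dots,T$. A ray of group $n$ crosses class $n$ for length $1-\theta$, and then class $n+1$ for length $\theta$. Each stretch is shared equally among the bins of its class. The class volumes are rational, so we can choose $k$ and the class sizes to give every bin volume $1/k$.

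Suppose every bin has visibility at least $\lambda/k$. Let $x_n$ be the mean opacity in class $n$, and fix $n<T$. Class $n+1$ has volume at least $\theta A_n$, so its total visibility is at least $\lambda\theta A_n$. Group $n+1$, if it exists, supplies at most $\theta^2A_n$ of this. The rest comes from group $n$, so

$$e^{-(1-\theta)x_n}\big(1-e^{-\theta x_{n+1}}\big)\ge\theta(\lambda-\theta).$$

Put $y_n=(1-\theta)x_n\ge0$. Bounding the second factor by $1$ gives $y_n\le\ln\frac1{\theta(\lambda-\theta)}$. Bounding it by $\theta x_{n+1}$ gives

$$y_{n+1}\ge ce^{y_n}\ge y_n+\ln(ce).$$

Since $\ln(ce)>0$, these bounds are incompatible for large $T$. □

### 6.3 High precision

The factor $1/\varepsilon^2$ is the price of sampling, and it can be avoided by reading all the data. The proof below uses an entrywise perturbation argument familiar from Markov chains [13].

**Theorem 6.3.** *Suppose $\mathscr D$ is given as a finite weighted list of rays, and let $p_{\min}=\min_ip_i$. A deterministic algorithm finds an opacity map with $V_i\in(1\pm\varepsilon)\lambda^*q_i$ for all $i$. The number of arithmetic operations, exponentials and logarithms it uses is polynomial in the total number of cells, $k$, $M$ and $\ln(1/(\varepsilon p_{\min}q_{\min}))$.*

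*Proof.* Formula (1) defines $V$ for all $\sigma\ge0$. Use the coordinates $x_i=\ln\sigma_i$, and let $\ell_i(t)$ be the length of bin $i$ on the ray before depth $t$. The Jacobian of $V$ is

$$H(x)=\sum_{i=1}^k\ \sum_{0\le j\le k,\ j\ne i}a_{ij}\,(e_i-e_j)e_i^{\top},\qquad e_0=0,$$

where

$$a_{ij}=\sigma_i\sigma_j\,\mathbf E\int_0^1\mathbf 1[r(t)=j]\,\ell_i(t)e^{-\tau(t)}dt\quad(j\ge1),\qquad a_{i0}=\sigma_i\,\mathbf E\big[\ell_i(1)e^{-\tau(1)}\big]>0.$$

Both $V$ and $H$ have closed forms on each cell. By the all-minors matrix-tree theorem [5], $\det H$ and the entries of the adjugate of $H$ are polynomials in the $a_{ij}$ with nonnegative coefficients, of degrees $k$ and $k-1$ respectively. Since every $a_{i0}>0$, the determinant and the diagonal of the adjugate are positive. Hence $u=H^{-1}q>0$.

We now describe one step. Fix $x$ with $\sigma\in(0,M]^k$, put $H=H(x)$, and let $\eta=1/(200kM)$. If $\|y-x\|_\infty\le2\eta$, then passing from $x$ to $y$ changes $\tau$ by at most $3M\eta$. So $a_{ij}(y)=(1+\zeta_{ij})a_{ij}(x)$, with $|\zeta_{ij}|\le1/(25k)$.

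Given $z$ with $|z|\le u$, let $H_t$ be the matrix with weights $a_{ij}(x)(1+t\zeta_{ij}z_i/u_i)$. The derivative of $H_t^{-1}q$ at $t=0$ is $-H^{-1}(H(y)-H)z$. By the polynomial description, each coordinate of $H_t^{-1}q$ has logarithmic derivative at most $(2k-1)/(25k)$ in absolute value. Therefore

$$|H^{-1}(H(y)-H)z|\le u/4. \tag{5}$$

For $0\le\Delta\le\eta/\|u\|_\infty$, define

$$\Phi(y)=y-H^{-1}\big(V(y)-V(x)-\Delta q\big).$$

By (5), on the box $|y-x|\le2\Delta u$, the map $\Phi$ is a $\frac14$-contraction in the norm $\max_i|z_i|/u_i$. Since $\Phi(x)=x+\Delta u$, it sends this box into the smaller box $|y-x-\Delta u|\le\Delta u/2$. Its fixed point $y$ satisfies $V(y)=V(x)+\Delta q$, which also shows that $\Delta\le1$.

On the box, $\sum_{i,j}a_{ij}\le\max\tau\le2M$, so $V$ is $4M$-Lipschitz in the maximum norm. Thus $T$ iterations of $\Phi$ from $x$ reach the visibilities $V(x)+\Delta q$ to within $4^{-T}$.

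Put $\xi=\varepsilon p_{\min}q_{\min}/15$, and start at $\sigma=(\xi,\dots,\xi)$, where every $V_i\le\xi$. Take steps with the largest permitted $\Delta$. Each step raises $\sum_ix_i$ by at least $\eta/2$, so $\sigma$ leaves $[0,M]^k$ within $K=O(k^2M\ln(M/\xi))$ steps. Choose $T$ with $K4^{-T}\le\xi$. Then $\|V-\lambda q\|_\infty\le2\xi$ throughout, where $\lambda$ is the sum of the $\Delta$'s used so far.

In the last step, bisect on $\Delta$. This gives $\sigma^-$ inside the cube and $\sigma^+$ outside it, with parameters satisfying $0\le\lambda^+-\lambda^-\le\xi$.

The definition of $\lambda^*$ gives $\lambda^-\le\lambda^*+2\xi/q_{\min}$. The set $S=\{i:\sigma_i^+>\sigma_i^*\}$ is nonempty. Claim 5.3, applied to photons with a larger cap, gives $V_S(\sigma^+)\ge\lambda^*q_S$, and so $\lambda^+\ge\lambda^*-2\xi/q_{\min}$. Together with (2), these bounds yield

$$|V_i(\sigma^-)-\lambda^*q_i|\le5\xi q_i/q_{\min}\le\varepsilon\lambda^*q_i .$$

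So $\sigma^-$ is the required opacity map. □

## 7 Conclusion

Balancing visibility in a volume rendering is a stable matching problem. This yields a unique brightest opacity map with given shares and a linear-time algorithm that nearly attains its visibilities from a sample. For equal shares, in the range of Theorem 6.1, the sample size cannot be improved. Although occlusion couples the bins, their errors at each stage are exactly independent, up to the correction for the opacity cap.

Our guarantees concern the visibilities, and we do not claim that the opacities themselves are close to $\sigma^*$. The model has no shadows or scattering, and we report no experiments. Visibility is also averaged over the ray distribution. The optimal sample size for making every bin visible from each of several viewpoints separately remains open.

## References

[1] N. Arnosti. A continuum model of stable matching with finite capacities. In *ACM EC*, 2022.

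[2] E. M. Azevedo and J. D. Leshno. A supply and demand framework for two-sided matching markets. *Journal of Political Economy*, 124(5), 2016.

[3] S. Berry, A. Gandhi, and P. Haile. Connected substitutes and invertibility of demand. *Econometrica*, 81(5), 2013.

[4] U. Bordoloi and H.-W. Shen. View selection for volume rendering. In *IEEE Visualization*, 2005.

[5] S. Chaiken. A combinatorial proof of the all minors matrix tree theorem. *SIAM Journal on Algebraic and Discrete Methods*, 3(3), 1982.

[6] C. D. Correa and K.-L. Ma. Visibility histograms and visibility-driven transfer functions. *IEEE TVCG*, 17(2), 2011.

[7] D. Gale and L. S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly*, 69(1), 1962.

[8] J. Hsu, J. Morgenstern, R. Rogers, A. Roth, and R. Vohra. Do prices coordinate markets? In *STOC*, 2016.

[9] R. W. Irving and P. Leather. The complexity of counting stable marriages. *SIAM Journal on Computing*, 15(3), 1986.

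[10] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[11] N. Max. Optical models for direct volume rendering. *IEEE TVCG*, 1(2), 1995.

[12] E. Ndiaye. Beyond uncertainty sets: Leveraging optimal transport to extend conformal predictive distributions to multivariate settings. arXiv:2511.15146, 2025.

[13] C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*, 65, 1993.

[14] H. Pfister et al. The transfer function bake-off. *IEEE Computer Graphics and Applications*, 21(3), 2001.

[15] M. Ruiz, A. Bardera, I. Boada, I. Viola, M. Feixas, and M. Sbert. Automatic transfer functions based on informational divergence. *IEEE TVCG*, 17(12), 2011.

[16] D. Thompson, J. Bennett, C. Seshadhri, and A. Pinar. A simple and efficient sampling method for generating colormaps of large data. Sandia National Laboratories, SAND2013-4171C, 2013.

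[17] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[18] Y. Wang, J. Zhang, W. Chen, H. Zhang, and X. Chi. Efficient opacity specification based on feature visibilities in direct volume rendering. *Computer Graphics Forum*, 30(7), 2011.

[19] S. S. Wilks. Determination of sample sizes for setting tolerance limits. *Annals of Mathematical Statistics*, 12(1), 1941.

[20] E. Woodcock, T. Murphy, P. Hemmings, and T. Longworth. Techniques used in the GEM code for Monte Carlo neutronics calculations in reactors and other systems of complex geometry. Argonne National Laboratory, ANL-7050, 1965.

[21] Y. Xu. Random matching between distinct distributions in two dimensions. arXiv:2610.40509, 2026.
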